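\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\floatname{algorithm}{Circuit}

\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\iv}[1]{[\![ #1 ]\!]}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\title{Arc-Consistent Encodings of Cardinality Constraints of Size $O(n(\log\log k)^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Arc-Consistent Encodings of Cardinality Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A cardinality constraint requires that at most $k$ of $n$ Boolean variables are true. For large
$k$, the smallest published CNF encodings on which unit propagation enforces arc-consistency come
from selection networks and have $O(n\log k)$ variables and clauses. For $k<n/2$, no selection
network has a smaller order of size. We prove that for all $4\le k\le n$ there is an
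arc-consistent encoding with $O(n(\log\log k)^2)$ variables and clauses. All its clauses are Horn
and have at most three literals. The construction replaces comparator networks by monotone
circuits that preserve the number of ones. It also gives monotone circuits of size
$O(n(\log\log n)^2)$ that compute any $n/\log n$ consecutive threshold functions simultaneously.
The result is asymptotic: the constants are large, and two ingredients are obtained by the
probabilistic method.
\end{abstract}

\section{Introduction}

Problems handed to a SAT-solver often contain cardinality constraints $x_1+\dots+x_n\le k$, which
have to be translated into clauses. A translation should be small. It should also be
\emph{arc-consistent}: as soon as $k$ of the variables are true, unit propagation should make the
others false. Binary adders give encodings of linear size \cite{sinz}, but they lack this
property. In this paper we ask how small an encoding can be if it has it.

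\medskip\noindent{\bf Related work:}
The usual approach is to encode a sorting or selection network
\cite{een,asin,codish,abio}. Odd-even and pairwise networks give $O(n\log^2k)$ variables and
clauses. Karpi\'nski and Piotr\'ow \cite{kp} allowed $m$-sorters as components. They proved that
their 4-column networks use no more variables than the corresponding 2-column networks, when $n$
and $k\le n/4$ are powers of 4. Bailleux \cite{bailleux} asked how far arc-consistent encodings
can be reduced below the size $n\log^2n$.

Krapivin, Przybocki and Subercaseaux \cite{kps} recently gave very small encodings for $k=o(n)$
that are not arc-consistent. They name $O(n\log k)$ as the best known size of an arc-consistent
encoding for large $k$. That bound comes from the AKS sorting network \cite{aks}, and by
Alekseev's theorem (see \cite{knuth}) comparator networks cannot improve its order when $k<n/2$.

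Unit propagation is closely tied to monotone circuits \cite{bknw,bailleux}. The published upper
bounds for threshold functions that we know in that model have the same order: about $2n\log n$
comparators for the median \cite{pippenger}, and $2n\log k+o(n)$ gates for a constant threshold
$k$ \cite{sergeev}.

\medskip\noindent{\bf Our contribution:}
We replace the factor $\log k$ by $(\log\log k)^2$.

\begin{theorem}\label{thm:main}
Let $0\le k\le n$ and $k^*=\min(k,n-k)+4$. The constraint $x_1+\dots+x_n\le k$ has an
arc-consistent encoding with $O(n(\log\log k^*)^2)$ auxiliary variables and clauses. The implied
constant is absolute, and each clause is a Horn clause with at most three literals.
\end{theorem}

The main step is a monotone circuit that spreads the ones of its input almost evenly over short
sorted columns, apart from a small remainder. Random mixing does this for most columns. To repair
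the exceptional columns, we apply the same construction recursively inside each row and then use
a component called a \emph{drain}. The drain is the only part that is not a comparator network.
The recursion has $O(\log\log n)$ levels, each with $O(n\log\log n)$ gates.

A circuit for a single threshold is only guaranteed to detect violations of the constraint.
Arc-consistency asks for $n$ deductions at once. We obtain them from a monotone circuit that
negates every input with exactly $k$ ones.

Several ideas are borrowed. Sorting approximately and then handling the few misplaced elements
goes back to \cite{aks,pippenger}. Overlaying data along lines over a finite field is the
construction of Kautz and Singleton \cite{ks}, and peeling an expanding hypergraph is familiar
from erasure codes \cite{lmss}. Replacing negations by threshold functions is due to Berkowitz
\cite{berkowitz} (see also \cite{valiant}). Passing negations backwards through a sorting network
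is due to Beals, Nishino and Tanaka \cite{bnt}. Morizumi and Suzuki \cite{ms} showed that
negating $n$ bits reduces at linear cost to negating few bits, and we use a simple reduction of
that kind.

\medskip\noindent{\bf Structure of the paper:}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:sel} gives the recursive construction
with drains as black boxes, and Section~\ref{sec:drain} builds the drains. In
Section~\ref{sec:comp} we prove Theorem~\ref{thm:main} and compare the encoding with selection
networks. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\iv{\psi}$ is the truth value of $\psi$. The
number of ones in a binary sequence $\bar x$ is $|\bar x|_1$.

\begin{definition}[arc-consistent encoding]
A CNF formula in $x_1,\dots,x_n$ and auxiliary variables \emph{encodes} $x_1+\dots+x_n\le k$ if an
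assignment $\bar x$ extends to a model exactly when $|\bar x|_1\le k$. It is
\emph{arc-consistent} if, from any partial assignment to $x_1,\dots,x_n$, unit propagation makes
all the other $x_i$ false when exactly $k$ are true, and derives a conflict when more than $k$
are true.
\end{definition}

Unless we say otherwise, circuits are \emph{monotone}: they use binary AND and OR gates and the
constants 0 and 1. The size is the number of gates. A comparator consists of one gate of each
kind. Any $\ell$ wires can be sorted with $O(\ell\log\ell)$ comparators \cite{aks}, and we always
sort in this way, in non-increasing order. The \emph{dual} of a circuit for $f$ is obtained by
exchanging AND with OR and 0 with 1. It computes $\neg f(\neg\bar x)$.

\begin{definition}[counters and blocks]
A \emph{counter} of length $\ell$ is a sequence $1^a0^{\ell-a}$. We identify it with the number
$a$, and a number stored in a counter is truncated to $[0,\ell]$. A \emph{block} is a family of
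counters of equal length, called \emph{columns}. \emph{Row} $t$ consists of the $t$-th wires of
the columns. A block is \emph{$\delta$-flat} if any two of its columns differ by at most $\delta$.
\end{definition}

To \emph{deal} a counter into $w$ columns is to give the positions $i,i+w,i+2w,\dots$ to column
$i$. Each column is then the floor or the ceiling of the average.

\begin{observation}\label{obs:count}
For counters of length at most $\ell$, a minimum or maximum costs $\ell$ gates, a sum costs
$O(\ell\log2\ell)$ gates, and a fixed non-decreasing function of one counter costs no gates. Given
$t$ counters, the second largest costs $O(t\ell)$ gates. The $t$ sums of all counters but one,
truncated at $\ell$, cost $O(t\ell\log2\ell)$ gates together.
\end{observation}

\begin{proof}
Minima and maxima are taken wire by wire, and sums by sorting. Each wire of a non-decreasing
function is an input wire or a constant. For the second largest, scan the counters and keep the
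top two. For the last claim, add prefix sums to suffix sums.\qed
\end{proof}

In Sections~\ref{sec:sel} and~\ref{sec:drain}, $N$ is an integer larger than a suitable absolute
constant, $L$ is the least power of two with $L\ge\log N$, and $Q=L^2$.

\begin{definition}[smoother and trimmer]
A circuit is \emph{conservative} if it has as many outputs as inputs and preserves the number of
ones. Consider a conservative circuit with $n$ inputs, whose outputs are divided into \emph{main}
outputs and a \emph{remainder} of at most $\varepsilon n$ wires. We say that it has \emph{loss}
$\varepsilon$. It is
\begin{enumerate}
\item an \emph{$n$-smoother} if on every input the main outputs form a 6-flat block with columns
of length $Q$;
\item an \emph{$n$-trimmer} if the main outputs are all 0 whenever at most $n/Q$ inputs are 1, and
all 1 whenever at most $n/Q$ inputs are 0.
\end{enumerate}
\end{definition}

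\begin{definition}[drain]\label{def:drain}
A \emph{drain of order $(s,p)$} is a circuit with the following inputs, for some $1\le R\le p$ and
$1\le T\le p^3/2$:
\begin{itemize}
\item a \emph{body} of $p^2$ blocks $a_I$, each with $p$ columns of length $Q-76$;
\item for each block a counter $\theta_I$ of length $R$, its \emph{guard};
\item a counter $\tau$ of length $T$, the \emph{timer}.
\end{itemize}
It outputs a new body of the same shape and $p^2R+T$ further wires. An input is \emph{sparse} if
at most $s$ guards are non-zero, each $a_I$ is 7-flat, and $a_I$ is zero unless $\theta_I=R$. We
require:
\begin{enumerate}
\item if $\tau=0$, then the new body is zero;
\item if $\tau=T$, then the body is unchanged and the number of ones is preserved, even if the
body consists of arbitrary bits;
\item on sparse inputs the number of ones is preserved.
\end{enumerate}
\end{definition}

\begin{definition}[inverter]
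An \emph{$(n,k)$-inverter} is a monotone circuit that outputs $\neg x_1,\dots,\neg x_n$ on every
$\bar x\in\{0,1\}^n$ with $|\bar x|_1=k$.
\end{definition}

\begin{observation}[cf.\ \cite{bnt}]\label{obs:back}
Suppose that a network of $c$ comparators maps $\bar x$ to $\bar y$. Then $\neg\bar x$ can be
computed from $\bar x$ and $\neg\bar y$ with $O(c)$ monotone gates. In particular, there are
$(n,k)$-inverters of size $O(n\log n)$.
\end{observation}

\begin{proof}
Evaluate the network, then go backwards using
$\neg a=\neg(a\vee b)\vee(b\wedge\neg(a\wedge b))$. If the network sorts and $|\bar x|_1=k$, then
$\neg\bar y$ is constant.\qed
\end{proof}

\section{Selection Circuits}\label{sec:sel}

Theorem~\ref{thm:drain} in the next section provides an absolute integer constant $C\ge8$ with the
following property. If $s\ge Q$ is a power of two, $p=s^C$ and $p^3\le N$, then there is a drain of
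order $(s,p)$ and size $O(p^3Q\log Q)$. Here we use drains to build smoothers and trimmers from
each other. In both constructions, a wire that is neither consumed by a later step nor declared
main belongs to the remainder.

\subsection{Mixing}

\begin{lemma}\label{lma:mix}
Let $m$ divide $M\le N$ and let $Q^3$ divide $p$. There is a comparator network of size
$O(MpQ\log Q)$ that turns $m$ blocks of $Mp/m$ columns into $M$ blocks of $p$ columns, all of
length $Q$, with the following property. Suppose that each input block is $\delta$-flat, where
$\delta$ is an integer, and let $\mu$ be the average of all columns. Then each output block is
$(\delta+1)$-flat. Moreover, outside at most $2m$ \emph{bad} output blocks, every column differs
from $\mu$ by less than $\delta+2$.
\end{lemma}

\begin{proof}
Let $D=Q^3$. Choose $f_1,\dots,f_D\colon[M]\to[m]$ independently and uniformly among the maps that
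take each value $M/m$ times. For $q\in\{0,\dots,Q\}^m$ with average $\bar q$, put
$A_I=\frac1D\sum_jq_{f_j(I)}$.

By Hoeffding \cite{hoeffding}, if $X$ is the sum of $m$ values drawn without replacement from a
list of numbers in $[0,Q]$, then $\mathbb E\,e^{t(X-\mathbb EX)}\le e^{t^2mQ^2/8}$ for all real
$t$. For a fixed set $S$ of $m$ indices, $D\sum_{I\in S}A_I$ is a sum of $D$ independent variables
of this kind. So the probability that $A_I>\bar q+1$ for all $I\in S$ is at most
$e^{-2mD/Q^2}=e^{-2mQ}$, and the same holds for $A_I<\bar q-1$. Since $2(Q+1)^mN^me^{-2mQ}<1$, we
can fix the maps so that, for every $q$, at most $2m$ indices $I$ have $|A_I-\bar q|>1$.

To form output block $I$, do the following $p/D$ times: take one unused column from each of the
input blocks $f_1(I),\dots,f_D(I)$, sort these $DQ$ wires, and deal them into $D$ columns. Each
input block supplies exactly $Mp/m$ columns.

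Let $q_i$ be the smallest column of input block $i$, so that $\bar q\le\mu\le\bar q+\delta$. All
columns of output block $I$ lie in $[\floor{A_I},\ceil{A_I}+\delta]$. Both claims follow.\qed
\end{proof}

\subsection{Smoothers and Trimmers}

After mixing, all but six rows are nearly constant. Circuit~\ref{net:smooth} uses trimmers to make
them exactly constant.

\begin{algorithm}[ht]
\caption{An $n$-smoother}\label{net:smooth}
\begin{algorithmic}[1]
\Require $Q^7\le n\le N$; \ $m=\floor{n/(2Q^5)}$; \ $W=2mQ^4$.
\State Form $m$ groups of $2Q^5$ inputs. Sort each group and deal it into $2Q^4$ columns.
\State Apply Lemma~\ref{lma:mix} with $M=2Qm$ and $p=Q^3$. This gives $W$ columns in all.
\State Apply the same $W$-trimmer to each of the $Q$ rows.
\State For each $i$, sort the $i$-th main outputs of the $Q$ trimmers into a column.
\State \Return these columns as the main outputs.
\end{algorithmic}
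\end{algorithm}

\begin{lemma}\label{lma:smooth}
If the $W$-trimmer has size at most $\gamma W$ and loss $\varepsilon$, then
Circuit~\ref{net:smooth} is an $n$-smoother of size at most $(\gamma+O(\log Q))n$ and loss
$\varepsilon+1/Q$.
\end{lemma}

\begin{proof}
Every step is conservative, and line 1 leaves out fewer than $2Q^5\le n/Q$ inputs. The bounds on
the size and the loss follow.

The blocks of line 1 are 1-flat. So after line 2 all but at most $2mQ^3=W/Q$ columns lie in the
open interval $(\mu-3,\mu+3)$. Hence row $t$ has at most $W/Q$ ones if $t\ge\mu+3$, and at most
$W/Q$ zeros if $t\le\mu-3$. In either case the main outputs of its trimmer are all equal. At most
six rows remain, so the final block is 6-flat.\qed
\end{proof}

Circuit~\ref{net:trim} goes in the other direction. Put $c=3C+2$.

\begin{algorithm}[ht]
\caption{An $n$-trimmer}\label{net:trim}
\begin{algorithmic}[1]
\Require $Q^c\le n\le N$; \ $s$ is the largest power of two with $s^c\le n$; \ $m=s/2$; \ $p=s^C$;
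\ $n'=\floor{n/m}$.
\State Apply the same $n'$-smoother to $m$ disjoint groups of $n'$ inputs.
\State Cut each main block into as many pieces of $p^3/m$ columns as possible. The $i$-th pieces
of the $m$ blocks form the $i$-th \emph{batch}.
\ForAll{batches}
\State Apply Lemma~\ref{lma:mix} with $M=p^2$. This gives $p^2$ blocks of $p$ columns.
\State Sort the $p^3$ wires of row 16. Let $\tau$ consist of positions $sp+1,\dots,sp+T$.
\State In each block $I$, sort $R$ wires of row 32 to obtain $\theta_I$.
\State Apply a drain of order $(s,p)$, with rows $39,\dots,Q-38$ as its body.
\State Apply the dual of lines 5--7, with row $Q+1-t$ in the role of row $t$ and with the new body
in place of the old one.
\EndFor
\State \Return the final bodies as the main outputs.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lma:trim}
If the $n'$-smoother has size at most $\gamma n'$ and loss $\varepsilon\le1/4$, then
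Circuit~\ref{net:trim} is an $n$-trimmer of size at most $(\gamma+O(\log Q))n$ and loss
$\varepsilon+78/Q$.
\end{lemma}

\begin{proof}
Both $Q$ and $s\ge Q$ are powers of two, so the divisibility conditions of Lemma~\ref{lma:mix}
hold. A batch has $p^3Q$ wires and costs $O(p^3Q\log Q)$ gates. Line 1 leaves out fewer than
$m\le n/Q$ inputs, line 2 leaves out fewer than $p^3Q\le n/Q$ wires, and 76 rows lie outside the
body. This gives the size and the loss.

Fix a batch, and let $\mu$ be the average of its columns. After line 4 all blocks are 7-flat.
Outside at most $s$ bad blocks, all columns lie in $(\mu-8,\mu+8)$.

We first show that line 7 preserves the number of ones. If $\mu\ge24$, then row 16 has at least
$p^3-sp\ge sp+T$ ones, so $\tau=T$. If $\mu<24$, then only bad blocks can have non-zero guards.
Also, a block with a non-zero body has a column of value at least 39, so all its columns are at
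least 32 and $\theta_I=R$. Thus the input of the drain is sparse.

Line 8 acts as lines 5--7 do on the complemented and reversed columns, whose average is $Q-\mu$.
If $Q-\mu\ge24$, then property 2 of Definition~\ref{def:drain} applies, whatever line 7 has
produced. Otherwise $\mu\ge24$, so line 7 has left the body unchanged, and the complemented input
is sparse by the argument above. Hence the circuit is conservative.

Suppose that at most $n/Q$ inputs are 1. The smoothers have at least $n/2$ main outputs, so the
average of all their main columns is at most 2. Their main blocks are 6-flat and of equal size,
hence $\mu\le8$ in every batch. Then row 16 has at most $sp$ ones and $\tau=0$. Line 7 returns a
zero body, and line 8 leaves it unchanged. If at most $n/Q$ inputs are 0, then $Q-\mu\le8$ in the
same way, and line 8 returns a body of ones.\qed
\end{proof}

\begin{theorem}\label{thm:smooth}
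There is an $N$-smoother of size $O(N(\log\log N)^2)$ and loss $1/L$.
\end{theorem}

\begin{proof}
For $n<Q^c$ we obtain an $n$-trimmer by sorting and assigning $\floor{n/Q}$ outputs at each end to
the remainder. It has size $O(n\log Q)$ and loss $2/Q$.

For $n\ge Q^c$ we have $n'\ge s^{c-1}\ge Q^7$ in Circuit~\ref{net:trim}. So
Lemmas~\ref{lma:smooth} and~\ref{lma:trim} build an $n$-trimmer from a $W$-trimmer with
\[
W\le n'/Q\le n/(2s)\le n^{1-1/c}.
\]
This adds $O(\log Q)$ gates per input and $79/Q$ to the loss. The recursion ends after
$O(\log\log N)=O(\log Q)$ levels. Thus all losses are $O((\log Q)/Q)$, which is less than
$1/(2L)\le1/4$, and the size is $O(\log^2Q)$ per input. One more application of
Lemma~\ref{lma:smooth} gives the smoother.\qed
\end{proof}

\subsection{Selecting Consecutive Outputs}

\begin{theorem}\label{thm:sel}
Let $n\ge4$. Any $\omega$ consecutive threshold functions $\iv{|\bar x|_1\ge t}$,
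$z<t\le z+\omega$, of $n$ variables can be computed together by a monotone circuit of size
$O(n(\log\log n)^2+\omega\log n)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large and, after discarding constant outputs, that
$0\le z<z+\omega\le n$. Apply Theorem~\ref{thm:smooth} with $N=n$. We obtain $W\le n/Q$ columns and
a remainder of $r\le n/L$ wires. Put
\[
\alpha=\floor{(z-r)/W}-6,\qquad\beta=\ceil{(z+\omega)/W}+6.
\]
Clamp the value of each column to $[\alpha,\beta]$. Let $X$ be the sum of the clamped values plus
the number of ones in the remainder.

If some column is below $\alpha$, then all columns are at most $\alpha+6$, so both $X$ and
$|\bar x|_1$ are at most $z$. If some column is above $\beta$, then both are at least $z+\omega$.
Otherwise they are equal. So we may use $X$ in place of $|\bar x|_1$.

Up to an additive constant, $X$ is the number of ones among at most
$W(\beta-\alpha)+r=O(\omega+n/L)$ of the $n$ wires. Sorting these costs $O(n+\omega\log n)$
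gates.\qed
\end{proof}

\section{Drains}\label{sec:drain}

A drain masks its body, and the masks open as the timer grows. The ones that are masked out have
to reappear in the further outputs, so they must be counted exactly. We first define the masks.
We then compress the body and count the masked ones with the help of negations. Finally we remove
the negations.

Throughout, $C\ge8$ is an integer constant, $s\ge Q$ is a power of two, $p=s^C$ and $p^3\le N$. We
fix $C$ at the end. Until then $N$, and hence $s$, is large in terms of $C$, and the constants in
$O(\cdot)$ may depend on $C$. However, exponents written as $s^{O(1)}$ do not depend on $C$. Put
\[
H=3L+1,\qquad R=(H+1)s^6,\qquad P=H+p(Q-76),\qquad T=pP.
\]
Then $R\le s^7\le p$ and $T\le p^2Q\le p^3/2$.

\subsection{Levels}

Let $d=8C+4$ and $V=[ds^4]$, so that $|V|\le s^5$. An \emph{edge} is a $d$-element subset of $V$.
A vertex is \emph{private} in a family of edges if it lies in exactly one of them.

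\begin{lemma}\label{lma:exp}
There is a family of $p^2$ edges such that, in each subfamily $S$ with $|S|\le s^2$, at most
$|S|/2$ edges have no private vertex.
\end{lemma}

\begin{proof}
Split $V$ into $d$ parts of size $s^4$, and let each edge choose a uniformly random vertex in each
part. Fix $S$ with $|S|=t\le s^2$ and reveal its $dt$ choices in turn. Each repeats an earlier
vertex with conditional probability at most $s^{-2}$.

If more than $t/2$ edges have no private vertex, then more than $dt/2$ choices fall on vertices
that are chosen at least twice. At least $dt/4$ choices are then repeats. This has probability at
most $2^{dt}s^{-dt/2}\le s^{-dt/4}=s^{-(2C+1)t}$. There are at most $s^{2Ct}$ subfamilies of size
$t$, and $\sum_{t\ge1}s^{-t}<1$.\qed
\end{proof}

Take any $t$ of these edges, and give each edge $e$ a \emph{cap} $\kappa_e\in\{0,\dots,H\}$. For a
vector $h$ indexed by these edges, let $\pi_v(h)$ be the second largest $h_e$ with $v\in e$, or 0
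if fewer than two of them contain $v$. Define
\[
\Phi(h)_e=\min\bigl(\kappa_e,\ 3+\min_{v\in e}\pi_v(h)\bigr).
\]
The \emph{levels} given by $\kappa$ are the entries of $h=\Phi^L(0)$, and the \emph{prices} are
$\pi_v=\pi_v(h)$. By Observation~\ref{obs:count} they can be computed from the caps, as counters
of length $H$, with $O(tL^2)=O(tQ)$ gates.

\begin{lemma}\label{lma:levels}
\begin{enumerate}
\item If each cap is increased by 0 or 1, then so is each level and each price.
\item If at most $s^2$ caps are non-zero and $\kappa_e=H$, then $h_e=3+\min_{v\in e}\pi_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first property is preserved by taking minima, taking second largest values and adding 3.

For the second, let $h^i=\Phi^i(0)$. Since $\Phi$ is monotone, $h^i\le\Phi(h^i)$. Fix $i$ and put
$S_j=\{e:h^i_e>3j\}$, so that $|S_0|\le s^2$. If $e\in S_{j+1}$, then $\pi_v(h^i)>3j$ for all
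$v\in e$. Hence $e$ has no private vertex in $S_j$, and $|S_{j+1}|\le|S_j|/2$ by
Lemma~\ref{lma:exp}. As $s^2<2^L$, the set $S_L$ is empty. Thus $h^i\le3L$ for every $i$.

The vector $\min(\Phi(h),3i+3)$ depends only on $\min(h,3i)$. By induction,
$\min(h^i,3i)=\min(h^{i+1},3i)$ for all $i$. Taking $i=L$ gives $h^L=\Phi(h^L)$. The claim follows
because $h^L_e\le3L<H$.\qed
\end{proof}

\subsection{The Masks}

Let $F$ be a field with $p$ elements, labelled $0,\dots,p-1$. We index the blocks by the $p^2$
affine maps $I\colon F\to F$, called \emph{lines}. Two distinct lines agree at no more than one
point. The columns of $a_I$ are $a_{I,x}$, $x\in F$. We also number the wires of every block, in
the same way, as $a_I[H+1],\dots,a_I[P]$. Each line $I$ receives its own edge $e_I$ from
Lemma~\ref{lma:exp}.

For $0\le v\le|V|$ and $0\le y<p$ define the counters
\[
\kappa^v_I=\#\{\ell\in[H]:\theta_I\ge\ell s^6+v\},\qquad\tau_y=\floor{(\tau+y)/p}.
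\]
The counters $\kappa^v_I$ consist of pairwise disjoint sets of guard wires. The counters $\tau_y$
have length $P$ and sum $\tau$, and $\tau_0\le\tau_y\le\tau_0+1$.

For $v\in V$, let $\pi^*_v$ be the price of $v$ when the edges $e_I$ have caps $\kappa^v_I$. Thus
each vertex is priced using its own guard wires. Define the new body $b$ by
\[
\eta_v=\tau_v+\pi^*_v,\qquad g_I=\min_{v\in e_I}\eta_v,\qquad b_I[j]=a_I[j]\wedge\iv{g_I\ge j}.
\]
This costs $O(|V|p^2Q+|V|P\log P+p^2P)=O(p^3Q)$ gates. If $\tau=0$, then $g_I\le H$ and $b=0$. If
$\tau=T$, then $g_I\ge P$ and $b=a$.

Let $\Theta=\sum_I\theta_I$, and let $c_I$ be the number of ones of $a_I$ at positions $j>g_I$. It
remains to compute
\[
\rho=\Theta+\tau+\sum_Ic_I
\]
as a counter of length $p^2R+T$, whenever the input is sparse or $\tau=T$.

\subsection{Counting the Masked Ones}

We compress the body in two ways. The \emph{overlays} are
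\[
o_{x,y}=\max\{a_{I,x}:I(x)=y\}\qquad(x,y\in F).
\]
An overlay equals $a_{I,x}$ if $I$ is the only line through $(x,y)$ with a non-zero block.

The \emph{backups} take care of the other columns. Give each $x\in F$ its own edge $e_x$ from
Lemma~\ref{lma:exp}. For a line $I$, let the cap of $e_x$ be the second largest $\kappa^0_J$ among
the lines $J$ with $J(x)=I(x)$. Let $h_{I,x}$ be the resulting levels. For $v\in V$ and
$i\in\{0,1\}$ put
\[
z_{I,v,i}=\max_{x\,:\,v\in e_x}\Bigl(a_{I,x}+7\floor{(h_{I,x}+i)/2}\Bigr),
\]
where an empty maximum is 0. The $2p^3$ additions cost $O(p^3Q\log Q)$ gates. The overlays, caps,
levels and maxima cost $O(p^3Q)$ gates.

Put $\Delta=2s^3$ and $Z=(s+2)\Delta$. An \emph{estimate} is a vector of counters $\hat\theta_I$ of
length $R$ with $\hat\theta_I\le\theta_I<\hat\theta_I+Z$ for all $I$.

\begin{lemma}\label{lma:decode}
On sparse inputs, $\Theta+\tau\le\rho\le\Theta+T$. Moreover, there is a circuit with NOT gates, of
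size $p^2s^{O(1)}$, that computes $\rho$ from $\theta,\tau,\eta,o,z$ and $\hat\theta$, for every
sparse input and every estimate $\hat\theta$. Its NOT gates are applied only to wires computed
from $\hat\theta$ alone.
\end{lemma}

\begin{proof}
Call a value \emph{known} if it is computed from $\hat\theta$ alone. Choosing among wires according
to a known value is monotone in those wires. So is subtracting a known number from a counter.

\emph{Step 1: the known data.} Let
$\hat\kappa_I=\#\{\ell\in[H]:\hat\theta_I\ge\ell s^6+|V|\}$. Since $Z+|V|\le s^6$,
\begin{equation}\label{eq:caps}
\hat\kappa_I\le\kappa^v_I\le\hat\kappa_I+1\qquad(0\le v\le|V|).
\end{equation}
At most $s$ lines have $\hat\kappa_I>0$. Let $U=\{I:\hat\kappa_I=H\}$. If $a_I$ is non-zero, then
$\hat\theta_I>R-Z\ge Hs^6+|V|$, so $I\in U$.

Let $\hat h_I$ and $\hat\pi_v$ be the levels and prices for the edges $e_I$ with caps
$\hat\kappa_I$. For $I\in U$, define $\hat h_{I,x}$ in the same way as $h_{I,x}$, with $\hat\kappa$
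in place of $\kappa^0$. In each of these computations at most $s^2$ caps are non-zero. By
\eqref{eq:caps} and Lemma~\ref{lma:levels}(1),
\begin{equation}\label{eq:close}
\pi^*_v-\hat\pi_v\in\{0,1\},\qquad h_{I,x}-\hat h_{I,x}\in\{0,1\}.
\end{equation}

\emph{Step 2: recovering $a_I$ for $I\in U$.} If no other line of $U$ agrees with $I$ at $x$, then
$a_{I,x}=o_{x,I(x)}$.

Otherwise $e_x$ has cap $H$ in the definition of $\hat h_{I,x}$. By Lemma~\ref{lma:levels}(2), some
known $v\in e_x$ has price $\hat h_{I,x}-3$ in that computation. So every $x'\ne x$ with
$v\in e_{x'}$ has $\hat h_{I,x'}\le\hat h_{I,x}-3$, and hence $h_{I,x'}\le h_{I,x}-2$ by
\eqref{eq:close}. As $a_I$ is 7-flat, the maximum that defines $z_{I,v,i}$ is attained at $x$.
Choose $i$ so that $\hat h_{I,x}+i$ is even. Then \eqref{eq:close} gives
\[
a_{I,x}=z_{I,v,i}-7(\hat h_{I,x}+i)/2,
\]
and the subtracted number is known.

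\emph{Step 3: computing $\sum_v\eta_v+\sum_Ic_I$.} For $I\in U$ let
$B_I=\{v\in e_I:\hat\pi_v<\hat h_I\}$. These known sets are pairwise disjoint, because
$v\in e_I\cap e_J$ with $I\ne J$ implies $\hat\pi_v\ge\min(\hat h_I,\hat h_J)$.

By Lemma~\ref{lma:levels}(2) some $v\in B_I$ has $\hat\pi_v=\hat h_I-3$, and therefore
$\eta_v\le\tau_0+\hat h_I-1$. Every $v\in e_I\setminus B_I$ has $\eta_v\ge\tau_0+\hat h_I$. Hence
\begin{equation}\label{eq:mask}
g_I=\min_{v\in B_I}\eta_v.
\end{equation}
In particular, $c_I\le P-\tau_v$ for some $v\in B_I$. These vertices are distinct, so
$\sum_Ic_I\le T-\tau$. This proves the first claim of the lemma.

For each $I\in U$ and $H<j\le P$, pass the bit $a_I[j]$ through a chain of comparators with the
$j$-th wires of the counters $\eta_v$, $v\in B_I$. Each comparator leaves its OR in place of the
wire of $\eta_v$ and passes its AND on. By \eqref{eq:mask} the last AND is $b_I[j]$, and we discard
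it. The sets $B_I$ are disjoint, so the chains do not interfere. The modified wires of all the
$\eta_v$ now contain exactly $\sum_v\eta_v+\sum_Ic_I$ ones.

\emph{Step 4: computing $\Theta-\sum_v\pi^*_v$.} For $v\in V$ let $\zeta_v=\sum_I\kappa^v_I$ and
$\varphi_v=\pi^*_v-\hat\pi_v\in\{0,1\}$. Note that $\pi^*_v\le\zeta_v\le sH$. For $j\in[sH]$,
\[
\iv{\zeta_v-\varphi_v\ge j}=\iv{\zeta_v\ge j+1}\vee\bigl(\iv{\zeta_v\ge j}\wedge\neg\varphi_v\bigr).
\]
The value $\neg\varphi_v$ matters here only if $\zeta_v=j$. Compute it from $\hat\theta$ and the
wires of $\kappa^v$ by a circuit with NOT gates, and push the negations to the inputs. Then replace
the negation of each wire of $\kappa^v$ by the function ``at least $j$ of the other wires of
$\kappa^v$ are 1''. This replacement is correct when $\zeta_v=j$.

Subtracting the known number $\hat\pi_v$ gives the counter $\zeta_v-\pi^*_v$. These counters,
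together with the guard wires that belong to no $\kappa^v$ with $v\in V$, contain
$\Theta-\sum_v\pi^*_v$ ones.

\emph{Step 5: the total.} The results of Steps 3 and 4 and the counters $\tau_y$ with $y\notin V$
together contain $\rho$ ones. We sort them.

\emph{Size.} The numbers $Q$, $H$, $d$ and $\log p$ are at most $s$, and a field operation costs
$s^{O(1)}$ gates. We first list the at most $s$ lines with $\hat\kappa_I>0$, and fetch their edges
and backups. This is a scan of the $p^2$ lines with $s^{O(1)}$ gates per line. The values
$\hat h_I$ and $\hat\pi_v$ cost $O(p^2Q)$ gates.

The caps that define $\hat h_{I,x}$ depend only on the listed lines. So these levels and the
choices of $v$ and $i$ cost $ps^{O(1)}$ gates. Each of the at most $sp$ recovered columns is chosen
among $p$ overlays and $2|V|$ fetched backups. Step 3 needs at most $s|V|P$ comparators, each
switched on or off by a known bit. Step 4 uses $s^{O(1)}$ circuits of size $p^2s^{O(1)}$, by
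Observation~\ref{obs:count}. Step 5 sorts $p^2s^{O(1)}$ wires.\qed
\end{proof}

\subsection{Removing the Negations}

We begin with a monotone approximation of $\rho-\Theta$.

\begin{lemma}\label{lma:approx}
A counter $A$ with $|\rho-\Theta-A|\le s^3$ on sparse inputs can be computed from the overlays and
the timer with $p^2s^{O(1)}$ monotone gates.
\end{lemma}

\begin{proof}
Let $o_y$ be the block with columns $o_{x,y}$, $x\in F$. Number its wires as for $a_I$, and put
$o_y[j]=0$ for $j\le H$. Obtain $A$ by sorting the $T$ wires $o_y[j]\vee\iv{\tau_y\ge j}$, where
$y\in F$ and $j\in[P]$.

Let $X$ and $X'$ be the numbers of ones at positions $j>\tau_0$ in all the $a_I$ and in all the
$o_y$, respectively. At most $s$ blocks $a_I$ are non-zero, and
\[
0\le X-\sum_Ic_I\le s(H+1),\qquad0\le X-X'\le\binom s2Q,\qquad0\le X'-(A-\tau)\le s.
\]
The first bound holds because $\tau_0\le g_I\le\tau_0+H+1$. The second holds because two lines
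share at most one point. The third holds because $\tau_0\le\tau_y\le\tau_0+1$ and at most $s$ of
the $o_y$ have a one at position $\tau_0+1$. The claim follows from $H+1\le Q\le s$.\qed
\end{proof}

\begin{theorem}\label{thm:drain}
There is an absolute integer constant $C\ge8$ such that the following holds for all large $N$. If
$s\ge Q$ is a power of two, $p=s^C$ and $p^3\le N$, then there is a drain of order $(s,p)$ and size
$O(p^3Q\log Q)$.
\end{theorem}

\begin{proof}
For $0\le j\le s+1$, call $t\in[R]$ a \emph{$j$-point} if $t\equiv j\Delta\pmod Z$. Let
$\hat\theta_I$ be the largest $j$-point that is at most $\theta_I$, or 0 if there is none. This is
an estimate. Each of its wires is the constant 0 or a wire $\iv{\theta_I\ge t}$ with $t$ a
$j$-point.

For each such $j$ and each integer $0\le w\le sR+\Delta$, take a copy of the circuit of
Lemma~\ref{lma:decode} with this estimate. Push its negations to the wires of the estimate, which
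at most doubles its size. Then replace
\begin{equation}\label{eq:subst}
\neg\iv{\theta_I\ge t}\qquad\text{by}\qquad\iv{\textstyle\sum_{J\ne I}\theta_J>w-t},
\end{equation}
where the sums are truncated at $sR$ and computed by Observation~\ref{obs:count}. Call the output
of this monotone circuit $E_{w,j}$. On a sparse input we have $\Theta\le sR$, and two facts hold.

\begin{enumerate}
\item \emph{If $w\ge\Theta$, then $E_{w,j}\le\rho$ wire by wire.} Indeed, $\theta_I\ge t$ implies
$\Theta-\theta_I\le w-t$. So each substitute in \eqref{eq:subst} is at most the true negation.

\item \emph{If $w=\Theta+\Delta$, then $E_{w,j}=\rho$ for some $j$.} Now the substitute equals
$\iv{\theta_I+\Delta<t}$, so it is wrong only if $t\in(\theta_I,\theta_I+\Delta]$. This interval
contains one multiple of $\Delta$, so it contains a $j$-point for at most one $j$. The guards take
at most $s+1$ different values, and there are $s+2$ choices of $j$.
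\end{enumerate}

Using wire-by-wire operations on sequences of length $p^2R+T$, compute
\[
\rho'=\bigvee_{w,j}\bigl(E_{w,j}\wedge(w+A-s^3)\bigr),\qquad
\rho''=\bigl(\rho'\vee(\Theta+\tau)\bigr)\wedge(\Theta+T).
\]
Here $w+A-s^3$, $\Theta+\tau$ and $\Theta+T$ stand for counters.

Suppose that the input is sparse. By Lemma~\ref{lma:approx}, the terms of $\rho'$ with $w<\Theta$
are at most $\rho$. By the first fact, so are the other terms. For $w=\Theta+\Delta$ we have
$w+A-s^3=\Theta+A+s^3\ge\rho$, so by the second fact some term equals $\rho$. Hence $\rho'=\rho$,
and $\rho''=\rho$ by the first claim of Lemma~\ref{lma:decode}.

If $\tau=T$, then $\rho''=\Theta+T=\rho$, whatever $\rho'$ is. So the circuit with outputs $b$ and
$\rho''$ is a drain.

The masks, overlays and backups cost $O(p^3Q\log Q)$ gates. The rest consists of $s^{O(1)}$
circuits of size $p^2s^{O(1)}$. It therefore has at most $p^2s^{C_0}$ gates, for an integer $C_0$
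that does not depend on $C$. We fix $C=\max(C_0,8)$, which makes this at most $p^3$.\qed
\end{proof}

\section{The Encoding and Comparison with Selection Networks}\label{sec:comp}

We first turn the selection circuits into inverters.

\begin{lemma}\label{lma:inv}
For $n\ge4$ and $0\le k\le n$ there is an $(n,k)$-inverter of size $O(n(\log\log n)^2)$.
\end{lemma}

\begin{proof}
Let $\ell=\ceil{\log n}$, $m=\ceil{n/\ell^2}$ and $\omega=m\ell$, so that $\omega\log n=O(n)$. Pad
the input with zeros and sort it in $m$ groups. This gives counters $a_1,\dots,a_m$ of length
$\ell^2$ with sum $k$. Write $a_i=\ell q_i+r_i$ with $0\le r_i<\ell$.

The counter $q_i$ consists of the wires of $a_i$ at positions divisible by $\ell$. These $\omega$
wires contain $u=\sum_iq_i$ ones, so the other wires contain $k-u$ ones. Apply
Theorem~\ref{thm:sel} to the other wires with $z=k-\omega$. The result is the counter $\omega-u$.
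Together with the $q_i$ it forms a sequence of length $2\omega$ with exactly $\omega$ ones. By
Observation~\ref{obs:back}, we can negate all wires of the $q_i$ with $O(n)$ gates.

Next we compute the $r_i$ as counters of length $\ell$, with $O(n)$ gates:
\[
\iv{r_i\ge t}=\bigvee_{0\le j<\ell}\iv{a_i\ge j\ell+t}\wedge\neg\iv{q_i\ge j+1}.
\]
The counter $\omega-\sum_ir_i=\omega-k+\ell u$ is a non-decreasing function of $u$, and we obtain
$u$ by sorting $\omega$ wires. So a second $(2\omega,\omega)$-inverter negates all wires of the
$r_i$. For $0\le j<\ell$ and $t\in[\ell]$ we then compute
\[
\neg\iv{a_i\ge j\ell+t}=\neg\iv{q_i\ge j}\vee\bigl(\neg\iv{q_i\ge j+1}\wedge\neg\iv{r_i\ge t}\bigr).
\]
Finally, Observation~\ref{obs:back} carries these negations back through the $m$ sorting networks
with $O(n\log\ell)$ gates.\qed
\end{proof}

\begin{theorem}\label{thm:inv}
For $0\le k\le n$ and $k^*=\min(k,n-k)+4$ there is an $(n,k)$-inverter of size
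$O(n(\log\log k^*)^2)$.
\end{theorem}

\begin{proof}
The dual of an $(n,k)$-inverter is an $(n,n-k)$-inverter, and the case $k=0$ is trivial. So it is
enough to prove the bound $O(n\lambda^2)$ for $1\le k\le n$, where $\lambda=\log\log(k+4)$. For
$n\le4k^2$ it follows from Lemma~\ref{lma:inv}, or from Observation~\ref{obs:back} if $n<4$.

Otherwise split the input into groups of $4k^2$ wires, padding the last group with zeros. By
Theorem~\ref{thm:sel}, compute the number of ones in each group as a counter of length $k$. These
counters have $k\ceil{n/(4k^2)}\le n/2$ wires and exactly $k$ ones in all, and we negate them
recursively.

A group together with its negated counter contains exactly $k$ ones. So the $(4k^2+k,k)$-inverter
of Lemma~\ref{lma:inv} negates the group. Apart from the recursive call we have used
$O(n\lambda^2)$ gates, and the number of inputs at least halves in each call.\qed
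\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take the inverter of Theorem~\ref{thm:inv}, with outputs $y_1,\dots,y_n$. Introduce a variable for
each gate and each constant, and fix the constants by unit clauses. Add the clauses
\begin{align*}
&\neg a\vee\neg b\vee g&&\text{for each gate }g=a\wedge b,\\
&\neg a\vee g,\quad\neg b\vee g&&\text{for each gate }g=a\vee b,\\
&\neg x_i\vee\neg y_i&&\text{for each }i\in[n].
\end{align*}
The size and the form of the clauses are as claimed.

Let $|\bar x|_1\le k$, and give each gate its value on $\bar x$. Choose $\bar x'\ge\bar x$ with
exactly $k$ ones. If $x_i=1$, then $y_i(\bar x)\le y_i(\bar x')=\neg x'_i=0$. So all clauses are
satisfied.

Now suppose that a partial assignment makes $x_i$ true for all $i$ in a set $S$ of size $k$. Unless
it meets a conflict first, unit propagation derives every gate that is 1 on the characteristic
vector of $S$. In particular it derives $y_i$, and then $\neg x_i$, for every $i\notin S$. If one
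of these $x_i$ is also true, this is a conflict. Hence the formula encodes the constraint and is
arc-consistent.\qed
\end{proof}

In \cite{kp} the constraint $x_1+\dots+x_n\le k$ is encoded through a $(k+1)$-selection network, in
which each $m$-sorter contributes $m$ variables and $2^m-1$ clauses. For large $k<n/2$,
Theorem~\ref{thm:main} improves on every encoding of that form.

\begin{corollary}\label{crly:comp}
Let $4\le k<n/2$. The encoding of any $(k+1)$-selection network built from sorters has
$\Omega(\log k/(\log\log k)^2)$ times as many clauses as the encoding of Theorem~\ref{thm:main}. If
the orders of the sorters are bounded by a constant, the same holds for the number of variables.
\end{corollary}

\begin{proof}
Alekseev's theorem \cite[Sect.~5.3.4]{knuth} states that a comparator network that selects the $t$
largest of $n$ inputs has at least $(n-t)\ceil{\log(t+1)}$ comparators. For $t=k+1$ this is
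$\Omega(n\log k)$. An $m$-sorter can be replaced by $\binom m2$ comparators. This number is at most
$2^m-1$, and it is $O(m)$ if $m$ is bounded.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that cardinality constraints with $k\ge4$ have arc-consistent encodings with
$O(n(\log\log k)^2)$ variables and clauses. Arc-consistency therefore does not force the factor
$\log k$ that selection networks have to pay.

Incremental strengthening remains available within this bound. Encode
$x_1+\dots+x_n+w_1+\dots+w_k\le k$ with new variables $w_i$, and add the clauses
$\neg w_{i+1}\vee w_i$. The single unit clause $w_j$ then gives an arc-consistent encoding of
$x_1+\dots+x_n\le k-j$.

We report no experiments, because the constants are far too large for practical use. The objects
of Lemmas~\ref{lma:mix} and~\ref{lma:exp} are chosen at random, and we give no efficient
deterministic construction of them. We also do not show that the exponent 2 is optimal.

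\begin{thebibliography}{99}

\bibitem{abio} Ab\'io, I., Nieuwenhuis, R., Oliveras, A., Rodr\'iguez-Carbonell, E.: A parametric
approach for smaller and better encodings of cardinality constraints. In: CP 2013

\bibitem{aks} Ajtai, M., Koml\'os, J., Szemer\'edi, E.: Sorting in $c\log n$ parallel steps.
Combinatorica 3 (1983)

\bibitem{asin} As\'in, R., Nieuwenhuis, R., Oliveras, A., Rodr\'iguez-Carbonell, E.: Cardinality
networks: a theoretical and empirical study. Constraints 16 (2011)

\bibitem{bailleux} Bailleux, O.: On the CNF encoding of cardinality constraints and beyond.
arXiv:1012.3853 (2010)

\bibitem{bnt} Beals, R., Nishino, T., Tanaka, K.: On the complexity of negation-limited Boolean
networks. SIAM J. Comput. 27 (1998)

\bibitem{berkowitz} Berkowitz, S.J.: On some relationships between monotone and non-monotone
circuit complexity. Technical report, University of Toronto (1982)

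\bibitem{bknw} Bessiere, C., Katsirelos, G., Narodytska, N., Walsh, T.: Circuit complexity and
decompositions of global constraints. In: IJCAI 2009

\bibitem{codish} Codish, M., Zazon-Ivry, M.: Pairwise cardinality networks. In: LPAR-16 (2010)

\bibitem{een} E\'en, N., S\"orensson, N.: Translating pseudo-Boolean constraints into SAT. JSAT 2
(2006)

\bibitem{hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables.
J. Amer. Statist. Assoc. 58 (1963)

\bibitem{kp} Karpi\'nski, M., Piotr\'ow, M.: Encoding cardinality constraints using generalized
selection networks. arXiv:1704.04389 (2017)

\bibitem{ks} Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf.
Theory 10 (1964)

\bibitem{knuth} Knuth, D.E.: The Art of Computer Programming, vol.~3, 2nd edn. Addison-Wesley
(1998)

\bibitem{kps} Krapivin, A., Przybocki, B., Subercaseaux, B.: Near-optimal encodings of cardinality
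constraints. In: SAT 2026. arXiv:2603.28954

\bibitem{lmss} Luby, M., Mitzenmacher, M., Shokrollahi, M.A., Spielman, D.: Efficient erasure
correcting codes. IEEE Trans. Inf. Theory 47 (2001)

\bibitem{ms} Morizumi, H., Suzuki, G.: Negation-limited inverters of linear size. In: ISAAC 2008

\bibitem{pippenger} Pippenger, N.: Selection networks. SIAM J. Comput. 20 (1991)

\bibitem{sergeev} Sergeev, I.S.: On the complexity of monotone circuits for threshold symmetric
Boolean functions. Discrete Math. Appl. 31 (2021)

\bibitem{sinz} Sinz, C.: Towards an optimal CNF encoding of Boolean cardinality constraints. In:
CP 2005

\bibitem{valiant} Valiant, L.G.: Negation is powerless for Boolean slice functions. SIAM J. Comput.
15 (1986)

\end{thebibliography}
\end{document}
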